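\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Read}{\textsc{Read}}
\newcommand{\Shoot}{\textsc{Shoot}}

\title{\bf Learning Linearized Models from Unstable Nonlinear Systems\\ with Polylogarithmic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for learning the linearization of a nonlinear system to accuracy $\eps$ require about $\eps^{-4}$ samples. We determine when this cost is necessary, in the setting where the noise enters through the sensor and experiments may have any length but must stay near the reference point. Near a hyperbolic, invertible and controllable equilibrium there is a dichotomy. If the system has, in some coordinates, a stable subsystem that does not feed back into the other states, then order $\eps^{-4}$ samples are necessary and sufficient. In every other case, polylogarithmically many samples in $1/\eps$ recover the entire linearization, stable modes included. For almost every system with an unstable mode, the exact order is $\log^2(1/\eps)\log\log(1/\eps)$. This order persists under arbitrary process disturbances of size $\eps^{\varrho}$ for any $\varrho>2$, whereas disturbances of order $\eps^2$ can make the problem unsolvable.
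\end{abstract}

\section{Introduction}
Many feedback designs for a nonlinear plant start from its linearization at an operating point. When the equations of the plant are unavailable, that linearization has to be estimated from experiments, and one would like to know how much data this takes and how the experiments should be run.

For linear systems, finite sample bounds are available for multiple trajectories \cite{dean}, for a single trajectory \cite{simchowitz}, and for actively designed inputs \cite{wagenmaker,ito}. For nonlinear systems, there are guarantees for linearly parameterized models \cite{mania,siriya}, for nonparametric classes \cite{ziemann}, and for safe experiments without noise \cite{ahmadi}. When there is noise and the trajectories do not diverge, these sample bounds are polynomial in the inverse accuracy $1/\eps$.

It is also known that instability can help estimation. Explosive modes of a linear system can be identified exponentially fast \cite{faradonbeh,sarkar}, because the state grows without bound. That mechanism is not available for a linearization, which describes the plant only near one point. Sensitive dependence has been exploited for parametric chaotic models \cite{berliner,horbelt}, and it underlies the feedback code of Schalkwijk and Kailath \cite{sk,elia}. In those settings, the dynamics that amplifies the signal is known up to finitely many parameters.

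The closest work is that of Xin, Chiu and Sundaram \cite{xin}, extended to constrained initial conditions in \cite{xin2}. They assume only that the dynamics is twice continuously differentiable, and run experiments of length one from initial conditions of size $q$. Their bound balances a bias of order $q$ against a noise term of order about $1/(q\sqrt N)$, so accuracy $\eps$ costs about $\eps^{-4}$ samples, whatever the spectrum of the system. They model the noise as process noise. A one-step experiment, however, produces exactly the same data if the noise comes from the sensor. We ask whether one-step experiments are then the right design, and show that the answer depends on a structural property of the plant.

Our contributions are the following.
\begin{itemize}
\item We classify the local minimax sample complexity at every hyperbolic, invertible and controllable equilibrium. It has order $\eps^{-4}$ if the system is a \emph{stable cascade} (Definition \ref{def:cascade}), and it is polylogarithmic in $1/\eps$ otherwise. The algorithm assumes no parametric form, and with high probability it never leaves a prescribed small ball.
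\item If the linearization has at least one unstable mode, then for almost every value of the Hessian we prove matching upper and lower bounds of order $\log^2(1/\eps)\log(\log(1/\eps)/\delta)$, where $\delta$ is the failure probability. The stable modes are learned at this speed too, which is impossible for a linear plant.
\item We show that the generic rate tolerates process disturbances almost up to the level at which the problem becomes unsolvable. We also extend the upper bound to other reference points, including stable ones, from which the unstable equilibrium can be reached.
\end{itemize}

Several ingredients are classical. Locating a stable manifold by watching trajectories escape is a standard numerical technique \cite{nusse,skufca}. Our decomposition argument follows the pattern of nonlinear observability theory \cite{hermann}, and the $\eps^{-4}$ lower bound adapts the usual bump construction for noisy function evaluations \cite{polyak}. To our knowledge, the use of intersecting stable manifolds to remove sensor noise, the dichotomy, and the matching polylogarithmic lower bound are new.

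Section \ref{sec:notation} fixes notation. Section \ref{sec:problem} states the problem and the algorithms. Section \ref{sec:analysis} contains the analysis, with the main theorems in Section \ref{sec:main}. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and the norms it induces on linear and bilinear maps, and $A'$ for the transpose. A matrix is Schur if its spectral radius is less than one. The vectors $e_1,e_2,\dots$ form an orthonormal basis of the space under discussion. For $f(x,u)$, the first and second derivatives are $Df$ and $D^2f$, and $D_xf$ is the derivative in $x$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $L=\log(1/\eps)$.

\section{Problem Formulation and System Identification Algorithm}\label{sec:problem}
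Consider the system
\begin{equation}\label{eq:system}
x_{k+1}=f(z_k),\qquad y_{k+1}=x_{k+1}+w_k,
\end{equation}
where $z_k=(x_k,u_k)\in\R^n\times\R^p$, the map $f$ is $C^2$, and the $w_k$ are independent $\mathcal N(0,\sigma^2I_n)$ vectors. The noise level $\sigma>0$ is arbitrary. The goal is to learn $\Theta=[A\ \ B]=Df(0)$.

In each \emph{round}, the learner either resets the state to a value of its choice or lets the current experiment continue. It then chooses an input, the system makes one step, and the learner observes $y$. The first round is a reset. Choices may depend on past measurements and on a random seed. The cost is the total number of rounds. An experiment of length one returns $f(z_0)+w_0$, as in \cite{xin}.

To describe how the cost depends on the plant, we localize around a nominal model $\bar f$.

\begin{assumption}\label{ass}
The map $\bar f$ is $C^2$ and $\bar f(0)=0$. Writing $\bar\Theta=[\bar A\ \ \bar B]=D\bar f(0)$, the pair $(\bar A,\bar B)$ is controllable, and $\bar A$ has no eigenvalue of modulus $0$ or $1$.
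\end{assumption}

Fix $\beta>\sup_{\|z\|\le1}\|D^2\bar f(z)\|$. Let $\mathcal F_\eta$ be the set of $C^2$ maps $f$ such that
\begin{equation}\label{eq:class}
\|f(z)-\bar f(z)\|\le\eta,\qquad \|Df(z)-D\bar f(z)\|\le\eta,\qquad\|D^2f(z)\|\le\beta
\end{equation}
for $\|z\|\le1$. No bound is imposed outside the unit ball, and the offset $f(0)$ may be nonzero. The learner knows $\bar f$. Since $\eta$ does not depend on $\eps$, this only amounts to having a coarse model.

\begin{definition}
Fix a safety radius $r>0$. A learner \emph{succeeds} if all states and inputs in its experiments have norm at most $r$ and its output satisfies $\|\hat\Theta-\Theta\|\le\eps$. The sample complexity $N^*(\eps,\delta)$ is the least $N$ such that some learner using at most $N$ rounds succeeds with probability at least $1-\delta$ for every $f\in\mathcal F_\eta$.
\end{definition}

\begin{definition}\label{def:cascade}
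The model $\bar f$ is a \emph{stable cascade} if there are local $C^2$ coordinates $(\xi,\zeta)=T(x)$, with $T(0)=0$ and $\dim\zeta\ge1$, in which the dynamics near $z=0$ takes the form
\[
\xi_{k+1}=f_1(\xi_k,u_k),\qquad \zeta_{k+1}=f_2(\xi_k,\zeta_k,u_k),
\]
with $D_\zeta f_2(0)$ Schur. We allow $\dim\xi=0$.
\end{definition}

Every model with $\bar A$ Schur is a stable cascade. So is every linear model with a stable eigenvalue.

We need some spectral notation. Let $\lambda_1>\dots>\lambda_m>1$ be the distinct moduli of the unstable eigenvalues of $\bar A$, where $m\geq0$. Let $E_1,\dots,E_m$ be the corresponding real generalized eigenspaces, and let $E_{m+1}$ be the stable subspace. Write $P_i$ for the spectral projection onto $E_i$, and $E_{\le i},E_{>i},P_{\le i},P_{>i}$ for the corresponding sums. Set $\lambda_{m+1}=1$, fix $\kappa>1$ with $\kappa^3\lambda_{i+1}<\lambda_i$ for all $i\le m$, and define $\mu_i=\kappa\lambda_i$ and $\nu_i=\lambda_i/\kappa$. Then
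\begin{equation}\label{eq:gaps}
1<\mu_{i+1}<\nu_i<\lambda_i<\mu_i<\nu_i^2\qquad(1\le i\le m).
\end{equation}

An \emph{$r$-trajectory from $x$} is an infinite sequence $\gamma=(\bar z_t)$, $\bar z_t=(\bar x_t,\bar u_t)$, with $\bar x_0=x$, $\bar x_{t+1}=\bar f(\bar z_t)$ and $\sup_t\|\bar z_t\|<r$. For such a trajectory, define the subspace
\[
S_i(\gamma)=\Big\{v_0:\ \sup_t\mu_{i+1}^{-t}\|v_t\|<\infty,\ \text{where } v_{t+1}=D_x\bar f(\bar z_t)v_t\Big\}.
\]
It consists of the perturbations that do not excite the $i$ fastest blocks. Let $V^i_r(x)$ be the intersection of $S_i(\gamma)$ over all $r$-trajectories from $x$ (equal to $\R^n$ if there are none).

\begin{definition}
The \emph{depth} $d$ of $\bar f$ is the least $i\in\{1,\dots,m\}$ such that $V_r^i(0)=\{0\}$ for all $r>0$. If there is no such $i$, then $d=\infty$.
\end{definition}

We will show that $d=\infty$ exactly for stable cascades. The algorithms are for $d<\infty$. They use a small scale $s>0$, a gain $F$ with $\bar A+\bar BF$ Schur, and $s$-trajectories $\gamma^j=(\bar x^j_t,\bar u^j_t)$ from $0$, $j=1,\dots,n$, such that
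\begin{equation}\label{eq:tests}
S_d(\gamma^1)\cap\dots\cap S_d(\gamma^n)=\{0\}.
\end{equation}
Such trajectories exist because $V_s^d(0)=\{0\}$.

Call a state \emph{reproducible} if it is the final state of a known experiment of fixed length. The main example is $f(z)$ for a chosen $z$. For a chosen or reproducible state $x$, the routine $\Read(x,u,t)$ prepares $x$, applies $u_0,\dots,u_{t-1}$, repeats this $M$ times, and averages the final measurements. This is the only way in which the sensor is used.

Algorithm \ref{alg:shoot} takes a fixed input sequence and the slow coordinates $\xi$ of an initial state. It finds fast coordinates for which the trajectory does not escape before time $k$.

\begin{algorithm}[H]
\caption{$\Shoot(u,i,k,\xi)$}\label{alg:shoot}
\textbf{Input} Input sequence $u$, block index $i$, horizon $k$, vector $\xi\in E_{>i}$
\begin{algorithmic}[1]
\State If $i=0$, \Return $\xi$
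\State Let $Q:E_i\to E_i$ be the identity map
\For{$t=1,\dots,k$}
\State Replace $Q$ by the affine map $b\mapsto Q(\bar A^{-1}(b-P_i\bar Bu_{t-1}))$ \Comment{prediction}
\For{$b\in\{0,se_1,se_2,\dots\}\subset E_i$}
\State Set $x=\Shoot(u,i-1,t,\xi+Q(b))$ and $Y(b)=P_i\,\Read(x,u,t)$
\EndFor
\State Extend $Y$ to an affine map on $E_i$, and replace $Q$ by $Q\circ Y^{-1}$ \Comment{correction}
\EndFor
\State \Return $\Shoot(u,i-1,k,\xi+Q(0))$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:locate} measures a reproducible state to high accuracy. Its constants $\eta_0,\alpha,C_0$ are fixed in Lemma \ref{lem:locate}. We write $k(\Delta)=\min\{\bar k,\lfloor\log(s/\Delta)/\log\mu_{d+1}\rfloor\}$.

\begin{algorithm}[H]
\caption{Locating a Reproducible State}\label{alg:locate}
\textbf{Input} A procedure that prepares $x^*$, maximal horizon $\bar k$
\begin{algorithmic}[1]
\For{$j=1,\dots,n$ and $t=0,\dots,\bar k-1$}
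\State Set $u^j_t=\bar u^j_t+F(\Read(x^*,u^j,t)-\bar x^j_t)$
\EndFor
\State Set $\hat\xi=0\in E_{>d}$, $\Delta=(1+\|P_{>d}\|)\eta_0$ and $\Delta_{\min}=C_0\nu_d^{-\bar k}$
\While{$\Delta>\Delta_{\min}$}
\For{$\xi\in\{\hat\xi,\hat\xi+\Delta e_1,\hat\xi+\Delta e_2,\dots\}\subset E_{>d}$}
\State Set $x^j(\xi)=\Shoot(u^j,d,k(\Delta),\xi)$ for each $j$, and $G(\xi)=(x^j(\xi)-x^1(\xi))_{j=1}^n$
\EndFor
\State Extend $G$ to an affine map, and replace $\hat\xi$ by the minimizer of $\|G\|$
\State Replace $\Delta$ by $\max\{\Delta^{1+\alpha},\Delta_{\min}\}$
\EndWhile
\State \Return $\Shoot(u^1,d,k(\Delta),\hat\xi)$
\end{algorithmic}
\end{algorithm}

If a step is undefined, the learner stops with an arbitrary output. To identify the system, apply Algorithm \ref{alg:locate} to $f(0),f(qe_1),\dots,f(qe_{n+p})$, call the results $\hat f(\cdot)$, and set
\begin{equation}\label{eq:estimate}
\hat\Theta e_l=\frac{\hat f(qe_l)-\hat f(0)}{q},\qquad q=\frac{\eps}{(\beta+2)\sqrt{n+p}}.
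\end{equation}

\begin{remark}
The first loop of Algorithm \ref{alg:locate} records inputs that keep $x^*$ balanced. When these inputs are replayed in open loop, another initial state stays balanced for $k$ steps only if it is exponentially close to a certain manifold through $x^*$. A poor sensor is enough to see whether it does. For a linear plant, all recordings give the same manifold. For a nonlinear plant, different recordings tilt it in different ways, and the intersection reveals $x^*$. The unknown nonlinearity acts in the same way on the states being compared, so it never has to be learned accurately.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}
Assumption \ref{ass} is in force throughout. In Section \ref{sec:intermediate}, Lemmas \ref{lem:bvp}--\ref{lem:locate} analyze the algorithms, Lemmas \ref{lem:cascade} and \ref{lem:test} describe the depth, and Lemmas \ref{lem:kl}--\ref{lem:fastlower} give the lower bounds. We combine them in Section \ref{sec:main}.

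\subsection{Intermediate results}\label{sec:intermediate}
The first lemma is the standard robustness property of exponential dichotomies \cite{coppel}, in the form that we need.

\begin{lemma}\label{lem:bvp}
There are $\eta_*,C>0$, depending only on $\bar A$ and $\kappa$, with the following property. Let $(i,\rho)$ be one of the pairs
\[
(i,\nu_i)\ \ (1\le i\le m),\qquad (i,\mu_{i+1})\ \ (0\le i\le m),\qquad (m,1).
\]
If $\|A_t-\bar A\|\le\eta_*$ for all $t$, then the problem
\[
v_{t+1}=A_tv_t+g_t\ \ (0\le t<k),\qquad P_{>i}v_0=a,\qquad P_{\le i}v_k=b
\]
has a unique solution for all $a\in E_{>i}$ and $b\in E_{\le i}$, and
\begin{equation}\label{eq:bvp}
\sup_t\rho^{-t}\|v_t\|\le C\Big(\|a\|+\rho^{-k}\|b\|+\sup_t\rho^{-t}\|g_t\|\Big).
\end{equation}
The same holds for $k=\infty$, without $b$, among sequences $v,g$ for which the suprema are finite.
\end{lemma}
\begin{proof}
For $A_t=\bar A$, the solution is
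\[
v_t=\bar A^ta+\bar A^{t-k}b+\sum_{l<t}\bar A^{t-1-l}P_{>i}g_l-\sum_{t\le l<k}\bar A^{t-1-l}P_{\le i}g_l.
\]
The number $\rho$ strictly separates the moduli of the eigenvalues on $E_{>i}$ from those on $E_{\le i}$, so summing geometric series gives \eqref{eq:bvp}. In general, replace $g_l$ by $g_l+(A_l-\bar A)v_l$. For small $\eta_*$, the resulting map on sequences is a $\frac12$-contraction in the weighted supremum norm.
\end{proof}

In particular, for $r$-trajectories with small $r$, the space $S_i(\gamma)$ is the graph of a linear map $E_{>i}\to E_{\le i}$. By uniqueness, any two choices of $\kappa$ give the same space once $r$ is small, so $d$ does not depend on $\kappa$. For the same reason, $S_m(\gamma)$ consists of the initial values of the bounded solutions.

We next modify $f$ away from the origin. Let $\chi$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Replace $f$ by
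\[
f(0)+\Theta z+\chi(z/R_0)\big(f(z)-f(0)-\Theta z\big).
\]
For small fixed $R_0$ and small $\eta$, the modified map satisfies
\begin{equation}\label{eq:global}
\|Df-\bar\Theta\|\le\eta_*,\qquad\|D^2f\|\le C\beta\qquad\text{on all of }\R^{n+p}.
\end{equation}
We always take $r\le R_0/10$. The two systems then agree until the safety constraint is violated, so every learner has the same success probability on both. We may therefore use \eqref{eq:global}.

Fix an input sequence, and let $\Phi_t(x)$ be the state at time $t$ from $x$. The difference of two such trajectories satisfies the recursion of Lemma \ref{lem:bvp}, with $g_t=0$ and $A_t$ an average of Jacobians. The same lemma shows that
\begin{equation}\label{eq:diffeo}
x\mapsto\big(P_{>i}x,\ P_{\le i}\Phi_k(x)\big)
\end{equation}
has a derivative with uniformly bounded inverse. By Hadamard's global inverse function theorem, it is a $C^2$ diffeomorphism.

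Fix $1\le i\le m$ and $\xi\in E_{>i}$. For $a\in E_i$, let $X_k(a)$ be the unique state with $P_{>i-1}X_k(a)=\xi+a$ and $P_{\le i-1}\Phi_k(X_k(a))=0$, and define
\[
\phi_k(a)=P_i\Phi_k(X_k(a)).
\]
Applying \eqref{eq:diffeo} at levels $i-1$ and $i$ shows that $\phi_k$ is a $C^2$ diffeomorphism of $E_i$. Although it expands exponentially, it is nearly affine in the following sense.

\begin{lemma}\label{lem:distortion}
There are $\rho_0,C>0$, independent of $f,k,\xi$ and the inputs, such that the following holds for all $a,a_0\in E_i$. If
\[
\rho:=\min\big\{\|\phi_k(a)-\phi_k(a_0)\|,\ \|D\phi_k(a_0)(a-a_0)\|\big\}\le\rho_0,
\]
then $\|\phi_k(a)-\phi_k(a_0)-D\phi_k(a_0)(a-a_0)\|\le C\rho^2$.
\end{lemma}
\begin{proof}
Write $\phi=\phi_k$. Let $v^1_t,v^2_t$ be the derivatives of $\Phi_t(X_k(a))$ in directions $a_1,a_2$, and let $\tilde v_t$ be the mixed second derivative. We have $P_{>i}v_0^l=0$ and $P_{\le i}v^l_k=D\phi\,a_l$. Lemma \ref{lem:bvp} with $(i,\nu_i)$ gives $\|v^l_t\|\le C\nu_i^{t-k}\|D\phi\,a_l\|$.

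The sequence $\tilde v_t$ has forcing $D_x^2f[v^1_t,v^2_t]$, with $P_{>i-1}\tilde v_0=0$ and $P_{\le i-1}\tilde v_k=0$. Since $\nu_i^2>\mu_i$, Lemma \ref{lem:bvp} with $(i-1,\mu_i)$ gives
\[
\|D^2\phi[a_1,a_2]\|\le C\|D\phi\,a_1\|\,\|D\phi\,a_2\|.
\]
For $\psi=\phi^{-1}$, this says that $\|(D\psi)^{-1}D^2\psi\|\le C$.

Let $b_0=\phi(a_0)$ and $h(b)=D\phi(a_0)(\psi(b)-a_0)$. By Gronwall's inequality, $\|Dh(b)-I\|\le C\|b-b_0\|$ for $\|b-b_0\|\le1$. Hence $\|h(b)-(b-b_0)\|\le C\|b-b_0\|^2$ there. Since $h(\phi(a))=D\phi(a_0)(a-a_0)$, it suffices to show that $\|\phi(a)-b_0\|\le2\rho$. This is clear if the first term attains the minimum. Otherwise $\|h(\phi(a))\|=\rho$. For small $\rho_0$, the contraction principle shows that $h$ maps the closed ball of radius $2\rho$ about $b_0$ onto a set containing the closed ball of radius $\rho$ about $0$. As $h$ is injective, $\phi(a)$ lies in the former ball.
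\end{proof}

Call a read \emph{accurate} if its error is at most $\eta_0$. Call $(i,k,\xi)$ \emph{$R$-admissible} if some $x$ with $P_{>i}x=\xi$ has $\max_{t\le k}\|\Phi_t(x)\|\le Rs$.

\begin{lemma}\label{lem:shoot}
For every $R$ there is $K$ such that the following holds for all sufficiently small $s$. Suppose that $\eta_0\le s^2$, $f\in\mathcal F_{\eta_0}$, $\|u_t\|\le2s$ for all $t$, and all reads are accurate. If $(i,k,\xi)$ is $R$-admissible, then Algorithm \ref{alg:shoot} returns $x$ with
\[
P_{>i}x=\xi,\qquad\|P_{\le i}\Phi_k(x)\|\le Ks^2.
\]
It uses at most $C(k+1)^i$ reads of length at most $k$, and all states in these experiments have norm at most $Ks$.
\end{lemma}
\begin{proof}
The count of reads follows from the recursion. For the other claims we use induction on $i$, the case $i=0$ being trivial. Constants in $O(\cdot)$ may depend on $R$, but not on $s$ or $k$. By Lemma \ref{lem:bvp} with $(i,\nu_i)$, comparison with the trajectory given by admissibility shows that, for $t\le k$,
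\begin{equation}\label{eq:tame}
P_{>i}x=\xi,\quad P_{\le i}\Phi_t(x)=O(s)\quad\Longrightarrow\quad\max_{l\le t}\|\Phi_l(x)\|=O(s).
\end{equation}

\emph{Step 1: evaluating $\phi_t$.} Suppose that $\|\phi_t(a)\|\le2s$. By \eqref{eq:tame} for $X_t(a)$, the triple $(i-1,t,\xi+a)$ is $O(1)$-admissible. By induction, $x=\Shoot(u,i-1,t,\xi+a)$ is found by experiments of size $O(s)$ and satisfies $P_{\le i-1}\Phi_t(x)=O(s^2)$. Lemma \ref{lem:bvp} with $(i-1,\mu_i)$ shows that the trajectories of $x$ and $X_t(a)$ differ by $O(s^2)$ up to time $t$. Thus the experiment $\Read(x,u,t)$ has size $O(s)$, and
\[
P_i\Phi_t(x)=\phi_t(a)+O(s^2),\qquad P_i\,\Read(x,u,t)=\phi_t(a)+O(s^2).
\]

\emph{Step 2: increasing the horizon.} We claim that if $\phi_{t-1}(a)=O(s)$, then
\begin{equation}\label{eq:step}
\phi_t(a)=\bar A\phi_{t-1}(a)+P_i\bar Bu_{t-1}+O(s^2).
\end{equation}
By \eqref{eq:tame}, the trajectory of $X_{t-1}(a)$ is $O(s)$ up to time $t-1$, and hence up to time $t$. Since $f(z)=\bar\Theta z+O(s^2)$ for $z=O(s)$, the right side of \eqref{eq:step} describes $P_i\Phi_t(X_{t-1}(a))$. Let $v_l=\Phi_l(X_t(a))-\Phi_l(X_{t-1}(a))$. Then $P_{>i-1}v_0=0$ and $P_{\le i-1}v_t=O(s)$, so $v_l=O(s\mu_i^{l-t})$. Both trajectories are $O(s)$, which gives $v_{l+1}=\bar Av_l+O(s^2\mu_i^{l-t})$. Since $P_iv_0=0$ and $\mu_i>\lambda_i$, summation yields $P_iv_t=O(s^2)$. This proves \eqref{eq:step}.

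\emph{Step 3: the loop invariant.} Let $C_1=\|\bar A^{-1}\|(1+2\|P_i\bar B\|)$. We show that, for a suitable constant $K_1$, after iteration $t$ we have
\begin{equation}\label{eq:invariant}
\|\phi_t(Q(b))-b\|\le K_1s^2\qquad\text{for }b\in E_i,\ \|b\|\le C_1s.
\end{equation}
This holds for $t=0$, because $\phi_0$ is the identity. Assume it for $t-1$, with $K_1s\le1$. By \eqref{eq:step}, the predicted map $Q$ satisfies
\[
\|\phi_t(Q(b))-b\|\le C(K_1+1)s^2\le \frac{s}{10n}\qquad\text{for }\|b\|\le s,
\]
provided that $s$ is small in terms of $K_1$. Step 1 therefore applies at all interpolation points. For small $s$, the map $Y(b)=Y(0)+Hb$ satisfies $\|Y(0)\|\le s$ and $\|H-I\|\le\frac12$.

Let $H_*=D(\phi_t\circ Q)(0)$. Lemma \ref{lem:distortion} at the interpolation points gives $H_*=H+O(s)$. For $\|b\|\le2(C_1+1)s$ we then have $H_*b=O(s)$, so a second application gives
\begin{equation}\label{eq:corrected}
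\phi_t(Q(b))=\phi_t(Q(0))+H_*b+O(s^2)=Y(b)+O(s^2).
\end{equation}
The constant in \eqref{eq:corrected} does not involve $K_1$. We take $K_1$ to be this constant, and then choose $s$ small. Since $Y^{-1}$ maps the ball of radius $C_1s$ into the ball of radius $2(C_1+1)s$, the corrected map satisfies \eqref{eq:invariant}.

At the end of the loop, $\phi_k(Q(0))=O(s^2)$. Step 1 applied to the final call completes the proof.
\end{proof}

\begin{lemma}\label{lem:locate}
Let $d<\infty$ and $r>0$. There are $s,\eta_0,\alpha,C_0,C>0$ such that the following holds for all large $\bar k$. Suppose that $f\in\mathcal F_{\eta_0}$, that $x^*$ is reproducible with $\|x^*\|\le\eta_0$, and that all reads are accurate. Then Algorithm \ref{alg:locate} returns $\hat x$ with
\[
\|\hat x-x^*\|\le C\nu_d^{-\bar k}.
\]
It uses at most $C\bar k^d$ reads. Apart from the preparation of $x^*$, its experiments have length at most $\bar k$, and their states and inputs have norm at most $r/2$.
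\end{lemma}
\begin{proof}
Write $\mu=\mu_{d+1}$, $\nu=\nu_d$ and $\xi^*=P_{>d}x^*$, and let $\Phi^j_t$ be the flow under $u^j$. We first choose $s$, then the trajectories in \eqref{eq:tests}, and then $\eta_0\le s^2$.

\emph{Step 1: the recordings.} The tracking error $\tilde x_t=\Phi^j_t(x^*)-\bar x^j_t$ satisfies
\[
\tilde x_{t+1}=(\bar A+\bar BF)\tilde x_t+O(s\|\tilde x_t\|+\eta_0)
\]
as long as $\|\tilde x_t\|\le s$. In a norm in which $\bar A+\bar BF$ is a contraction, induction gives $\tilde x_t=O(\eta_0)$ for small $s$. Hence the recorded states and inputs have norm at most $2s$, and
\begin{equation}\label{eq:jac}
A^j_t:=D_xf(\Phi^j_t(x^*),u^j_t)=D_x\bar f(\bar z^j_t)+O(\eta_0).
\end{equation}

\emph{Step 2: the outputs of $\Shoot$.} Let $\|\xi-\xi^*\|\le2\Delta$ and $k=k(\Delta)$, so that $\mu^k\Delta\le s$. Consider the state $x$ with $P_{>d}x=\xi$ and $P_{\le d}\Phi^j_k(x)=P_{\le d}\Phi^j_k(x^*)$. By Lemma \ref{lem:bvp}, its trajectory stays within $C\mu^t\Delta\le Cs$ of the recorded one. Thus $(d,k,\xi)$ is $R$-admissible, with $R$ independent of $s$. Fix $s$ so small that Lemma \ref{lem:shoot} applies and $(K+2)s\le\min\{1,r/2\}$.

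Let $v_t=\Phi^j_t(x^j(\xi))-\Phi^j_t(x^*)$. Then $P_{>d}v_0=\xi-\xi^*$ and $P_{\le d}v_k=O(s)$. Apply Lemma \ref{lem:bvp} separately to the two boundary values, with weights $\mu$ and $\nu$. This gives
\begin{equation}\label{eq:v}
\|v_t\|\le C(\mu^t\Delta+\nu^{t-k}s).
\end{equation}
Let $D^j_k:E_{>d}\to E_{\le d}$ map $a$ to the $E_{\le d}$ component of the initial value of the solution in Lemma \ref{lem:bvp}, for $A_t=A^j_t$, $g_t=0$ and $b=0$. Since $v_{t+1}=A^j_tv_t+O(\|v_t\|^2)$, the lemma with weight $\nu$ gives
\begin{equation}\label{eq:graph}
\|P_{\le d}v_0-D^j_k(\xi-\xi^*)\|\le C\Big(\nu^{-k}+\max_{t\le k}\nu^{-t}\|v_t\|^2\Big)\le C(\Delta^2+\nu^{-k}).
\end{equation}
For the last inequality, use \eqref{eq:v}, the monotonicity of $\nu^{-t}\mu^{2t}$ in $t$, and $\mu^k\Delta\le s$.

\emph{Step 3: transversality.} Let $S_d(\gamma^j)$ be the graph of $\bar D^j$. The nominal solution from $a+\bar D^ja$ is $O(\mu^t\|a\|)$. By \eqref{eq:jac}, it solves the problem for $A^j_t$ with forcing $O(\eta_0\mu^t\|a\|)$ and terminal value $O(\mu^k\|a\|)$. Using weight $\mu$ for the forcing and weight $\nu$ for the terminal value, we obtain
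\[
\|D^j_k-\bar D^j\|\le C\big(\eta_0+(\mu/\nu)^k\big).
\]
By \eqref{eq:tests}, the map $(\bar D^j-\bar D^1)_{j=1}^n$ is injective. All horizons $k(\Delta)$ are large when $\eta_0$ is small and $\bar k$ is large. Hence $D_k=(D^j_k-D^1_k)_{j=1}^n$ satisfies $\|D_ka\|\ge c\|a\|$. From here on, constants may depend on $s$ and the $\gamma^j$, but not on $\eta_0$ or $\bar k$.

\emph{Step 4: the iteration.} Define $\alpha>0$ by $1+2\alpha=\min\{2,\log\nu/\log\mu\}$. We claim that $\|\hat\xi-\xi^*\|\le\Delta$ throughout, which is true initially. Put $\mathcal E=\Delta^{1+2\alpha}+\nu^{-\bar k}$. By \eqref{eq:graph}, at the interpolation points,
\[
G(\xi)=D_k(\xi-\xi^*)+O(\mathcal E).
\]
So the affine extension has linear part $D_k+O(\mathcal E/\Delta)$, and $G(\xi^*)=O(\mathcal E)$. If $\eta_0$ is small and $C_0$ is large, then $\mathcal E/\Delta$ is small, and the minimizer of $\|G\|$ is within $C\mathcal E\le\frac12(\Delta^{1+\alpha}+\Delta_{\min})$ of $\xi^*$. This proves the claim.

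The loop ends with $\Delta=\Delta_{\min}$, and \eqref{eq:v} at $t=0$ gives the stated accuracy. The recordings use $n\bar k$ reads. An iteration uses $O(\log^d(1/\Delta))$ reads, and $\log(1/\Delta)$ grows geometrically up to $O(\bar k)$. The total is $O(\bar k^d)$.
\end{proof}

The next lemma shows that a stable cascade is the only obstruction to this procedure.

\begin{lemma}\label{lem:cascade}
The model $\bar f$ is a stable cascade if and only if $d=\infty$.
\end{lemma}
\begin{proof}
Both statements hold if $m=0$, so let $m\ge1$. In a stable cascade, perturbations of $\zeta$ decay along every $r$-trajectory with small $r$. Hence $d=\infty$.

Conversely, let $d=\infty$. The spaces $V_r^m(0)$ grow as $r$ decreases, so we can fix an arbitrarily small $r$ with $V_r^m(0)\ne\{0\}$. Write $V(x)=V^m_r(x)$ and $n_0=\dim V(0)$. Prepending one step to a trajectory shows that
\begin{equation}\label{eq:invariance}
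D_x\bar f(z)V(x)\subseteq V(\bar f(z))\qquad\text{for }z=(x,u),\ \|z\|<r.
\end{equation}
Since $D_x\bar f(z)$ is invertible for small $r$, the dimension of $V$ cannot decrease along such steps. By controllability and the implicit function theorem, every $x$ near $0$ can be reached from $0$, and steered to $0$, in $n$ such steps. Therefore $\dim V(x)=n_0$ for all $x$ near $0$.

We next construct functions whose derivatives vanish on $V$. Fix an $r$-trajectory $\gamma=(\bar x_t,\bar u_t)$ from $0$. As in Irwin's proof of the stable manifold theorem \cite{irwin}, consider the map
\[
(x_t)_{t\ge n}\mapsto\Big(P_{>m}x_n,\ \big(x_{t+1}-\bar f(x_t,\bar u_t)\big)_{t\ge n}\Big)
\]
on bounded sequences. It is $C^2$, because $D^2\bar f$ is uniformly continuous on bounded sets. Its derivative is invertible by Lemma \ref{lem:bvp} with $(m,1)$. By the inverse function theorem, the trajectories with inputs $(\bar u_t)_{t\ge n}$ that stay uniformly close to $\gamma$ form a $C^2$ family parameterized by $P_{>m}x_n$. Their states at time $n$ form a $C^2$ graph $W$ over a neighborhood in $E_{>m}$. The tangent vectors of $W$ are exactly the perturbations whose linearized evolution is bounded.

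For small $r$, the linearization along $\gamma$ is controllable in $n$ steps. We can therefore perturb $\bar u_0,\dots,\bar u_{n-1}$ linearly in a parameter $a\in E_{\le m}$ so that the state $x_n(x,a)$ reached from $x$ satisfies $D_ax_n(0,0)a=a$. Since $E_{\le m}$ is transverse to $W$, the condition $x_n(x,a)\in W$ defines a $C^2$ function $a=\Psi_\gamma(x)$ near $0$, with $\Psi_\gamma(0)=0$. For $x$ near $0$, the resulting sequence $\gamma_x$ is an $r$-trajectory from $x$. Moreover, $D\Psi_\gamma(x)v=0$ exactly when $(D_xx_n)v$ is tangent to $W$. Thus
\[
\ker D\Psi_\gamma(x)=S_m(\gamma_x)\supseteq V(x),\qquad \ker D\Psi_\gamma(0)=S_m(\gamma).
\]

Choose finitely many $\gamma$ whose spaces $S_m(\gamma)$ intersect in $V(0)$. Let $T_1$ consist of $n-n_0$ components of the functions $\Psi_\gamma$ with independent derivatives at $0$. By counting dimensions, $\ker DT_1(x)=V(x)$ near $0$. Complete $\xi=T_1(x)$ to a coordinate system with linear functions $\zeta$. By \eqref{eq:invariance}, the derivative of $T_1\circ\bar f$ in $\zeta$ vanishes near $0$, which gives the cascade form. Finally, $D_\zeta f_2(0)$ is similar to the restriction of $\bar A$ to $V(0)$. The zero trajectory shows that $V(0)\subseteq E_{m+1}$, so this matrix is Schur.
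\end{proof}

The following test, in the style of the Hautus test, involves only two derivatives of $\bar f$.

\begin{lemma}\label{lem:test}
Let $m\ge1$, and let $\ell\ne0$ be a complex row vector with $\ell\bar A=\lambda\ell$ and $|\lambda|=\lambda_1$. Suppose that for every eigenpair $\bar Av=\omega v$ with $|\omega|<\lambda_1$, there is $(x,u)\in\mathbb C^{n+p}$ such that
\begin{equation}\label{eq:test}
\lambda x=\omega(\bar Ax+\bar Bu),\qquad\ell\,D^2\bar f(0)[(v,0),(x,u)]\ne0.
\end{equation}
Then $d=1$. For fixed $(\bar A,\bar B)$, this condition holds for Lebesgue almost every value of $D^2\bar f(0)$.
\end{lemma}
\begin{proof}
Let $Z_\omega$ be the solution space of the first equation in \eqref{eq:test}. By controllability, it has dimension $p$.

Suppose that $V^1_r(0)\ne\{0\}$ for some $r$. This space lies in $E_{>1}$, and it is $\bar A$-invariant by the argument for \eqref{eq:invariance}. Its complexification therefore contains an eigenvector $v$ with $|\omega|<\lambda_1$.

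Choose $F_0$ with $\bar A+\bar BF_0$ nilpotent. For $u_*\in\R^p$, let $(z_t)$ be the trajectory of the linear system with $z_0=(0,u_*)$ and $u_t=F_0x_t$ for $t\ge1$. It vanishes for $t>n$. Apply the inputs $hu_0,\dots,hu_n$ to $\bar f$, for small $h$. The state at time $n+1$ is $O(h^2)$, and $n$ further inputs of size $O(h^2)$ return it to $0$. This gives an $r$-trajectory $z_t(h)=hz_t+O(h^2)$ that vanishes for $t>2n$. Since $v$ lies in the complexification of $V_r^1(0)$ and $\ell$ annihilates $E_{>1}$,
\begin{equation}\label{eq:product}
\ell\,D_x\bar f(z_{2n}(h))\cdots D_x\bar f(z_0(h))\,v=0.
\end{equation}
The term of first order in $h$ gives $\ell D^2\bar f(0)[(v,0),\hat z]=0$, where $\hat z=(\hat x,\hat u)=\sum_t(\omega/\lambda)^tz_t$. We have $\hat z\in Z_\omega$ and $\hat u-F_0\hat x=u_*$, so these vectors span $Z_\omega$ as $u_*$ varies. This contradicts \eqref{eq:test}.

For the last claim, let $U_\omega=\{(v,0):\bar Av=\omega v\}$. By controllability, $\dim U_\omega\le p$. If $\lambda\ne\omega^2$, then $U_\omega\cap Z_\omega=\{0\}$, and otherwise $U_\omega\subseteq Z_\omega$. In either case, some complex symmetric bilinear form has rank $\dim U_\omega$ on $U_\omega\times Z_\omega$. Hence a maximal minor of the pairing in \eqref{eq:test} is a nonzero polynomial in the entries of $D^2\bar f(0)$. Its real zero set is null, and there are finitely many $\omega$.
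\end{proof}

We turn to lower bounds. Fix a learner, and let $\PP_f$ be the law of its run on $f$. Let $x^f_t$ be the state that $f$ would have after round $t$ under the actions actually taken. It is determined by the seed and the measurements before round $t$. We use the following standard inequality (see, e.g., \cite{kaufmann}).

\begin{lemma}\label{lem:kl}
Let $\tau\in\{1,\dots,N,\infty\}$ be such that $\{\tau=t\}$ is determined by the seed and the measurements before round $t$. Let the event $\mathcal A$ be determined by the seed and the measurements before round $\tau$. For any two systems $f,g$,
\[
\PP_f(\mathcal A)\log\frac1{\PP_g(\mathcal A)}-\log2\le\frac1{2\sigma^2}\,\mathbb E_f\sum_{t<\tau}\|x^f_t-x^g_t\|^2.
\]
\end{lemma}
\begin{proof}
By the chain rule, the right side is the relative entropy between the laws of the stopped runs. The left side is at most the relative entropy between the laws of the indicator of $\mathcal A$. Now apply the data processing inequality.
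\end{proof}

\begin{lemma}\label{lem:slowlower}
Let $\bar f$ be a stable cascade and let $r$ be small. For every $\eta>0$, all small $\eps$ and all $\delta\le1/8$, we have $N^*(\eps,\delta)\ge c\,\eps^{-4}\log(1/\delta)$.
\end{lemma}
\begin{proof}
Let $b$ be a smooth scalar function supported in the open unit ball, with $b(0)=0$ and $Db(0)\ne0$. Let $e$ be a unit vector in the $\zeta$ coordinates. Define
\begin{equation}\label{eq:bump}
g(z)=T^{-1}\big(T(\bar f(z))+c_1h^2b(z/h)e\big)
\end{equation}
for $\|z\|\le h$, and $g=\bar f$ elsewhere. As $h\to0$, the $C^1$ distance between $g$ and $\bar f$ tends to zero, and $\|D^2g-D^2\bar f\|\le Cc_1+o(1)$. So $g\in\mathcal F_\eta$ for small fixed $c_1$ and small $h$. Choose $h\asymp\eps$ such that $\|Dg(0)-\bar\Theta\|=3\eps$.

Let $\tau$ be the first round that violates the safety constraint for $\bar f$. Before $\tau$, the two systems have identical $\xi$ coordinates. In a suitable norm, the difference of their $\zeta$ coordinates is contracted at each step and forced by $O(h^2)$. Hence $\|x_t^{\bar f}-x_t^g\|\le Ch^2$ for $t<\tau$. The event $\{\tau=\infty,\ \|\hat\Theta-\bar\Theta\|\le\eps\}$ has probability at least $1-\delta$ under $\bar f$ and at most $\delta$ under $g$. Lemma \ref{lem:kl} gives $\frac12\log(1/\delta)\le CN\eps^4/\sigma^2$.
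\end{proof}

The last lemma applies to every unstable model. Its three factors have separate origins: order $L$ digits must be learned, each needs experiments of length of order $L$, and each must be confirmed about $\log(L/\delta)$ times before finer digits can be amplified safely.

\begin{lemma}\label{lem:fastlower}
Let $m\ge1$ and let $r$ be small. For every $\eta>0$, all small $\eps$ and all $\delta\le1/8$, we have $N^*(\eps,\delta)\ge cL^2\log(L/\delta)$.
\end{lemma}
\begin{proof}
Consider a learner that succeeds with probability at least $1-\delta$ on $\mathcal F_\eta$. We may assume that it uses $N\le L^2\log(L/\delta)$ rounds.

\emph{Step 1: a family of systems.} Choose unit vectors $e\in E_1$ and $g\in\R^n$ with $g'\bar B\ne0$. Put
\[
T_\theta=I+\theta eg',\qquad f_\theta(x,u)=T_\theta^{-1}\bar f(T_\theta x,u).
\]
For small $\theta$, these systems belong to $\mathcal F_\eta$, and their input matrices $T_\theta^{-1}\bar B$ are at distance at least $c|\theta_1-\theta_2|$. Replacing $\bar f$ by its modification satisfying \eqref{eq:global} does not change any success probability, so we do this. The transformed state $X^\theta_t=T_\theta x^{f_\theta}_t$ evolves under $\bar f$, and a reset to $x$ sets it to $x+\theta(g'x)e$.

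Within one experiment, the difference $v_l$ of two transformed trajectories starts in $E_1$. Lemma \ref{lem:bvp} gives
\begin{equation}\label{eq:growth}
\|v_l\|\le C\nu_1^{l-k}\|P_1v_k\|\quad(l\le k),\qquad\|v_k\|\le C\mu_1^k\|v_0\|.
\end{equation}
The initial states are affine in $\theta$. Apply Lemma \ref{lem:distortion} with $i=1$ to the pairs $(\theta,\theta_1)$ and $(\theta,\theta_2)$, and use \eqref{eq:growth}. For small $r$, this shows that there is $C_2\ge1$ such that
\begin{equation}\label{eq:ratio}
\|X_t^{\theta_1}-X_t^\theta\|\le5r,\quad|\theta_2-\theta|\le|\theta_1-\theta|\quad\Longrightarrow\quad\|X_t^{\theta_2}-X_t^\theta\|\le C_2r\,\frac{|\theta_2-\theta|}{|\theta_1-\theta|}.
\end{equation}

Let $\Lambda=C_2+2$ and $J=\lfloor L/(8\log\Lambda)\rfloor$. For $\pi\in\{0,1\}^{2J}$, define
\[
\theta(\pi)=\sqrt\eps\,\sum_{j=1}^{2J}\pi_j\Lambda^{-j}.
\]
Distinct values are at least $\eps^{3/4}/2$ apart, so an $\eps$-accurate output determines $\pi$. We index systems by $\pi$, and write $\pi^j$ for $\pi$ with bit $j$ flipped.

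Let $\tau_\pi$ be the first round in which $\|X^\pi_t\|>2r$ or the chosen reset state or input has norm above $r$. Let $\tilde\tau_\pi$ be the first round in which $\|X^\pi_t\|>3r$. Both are infinite when the learner succeeds on $\pi$. For $j\le J$, define
\[
\mathcal A_{\pi,j}=\{\tilde\tau_{\pi^j}<\tau_\pi\},\qquad\tau_{\pi,j}=\min\{\tau_\pi,\tilde\tau_{\pi^j}\}.
\]
For $t<\tau_\pi$ and any other string $\tilde\pi$, the untransformed states satisfy
\begin{equation}\label{eq:untransform}
\|x_t^\pi-x_t^{\tilde\pi}\|^2\le C\big(\|X_t^\pi-X_t^{\tilde\pi}\|^2+\eps\big).
\end{equation}

\emph{Step 2: $\mathcal A_{\pi,j}$ is likely under $\pi$.} Before $\tau_{\pi,j}$ we have $\|X^\pi_t-X^{\pi^j}_t\|\le5r$. By \eqref{eq:ratio}, flipping the last bit instead gives $\|X^\pi_t-X^{\pi^{2J}}_t\|\le C\Lambda^{-J}$. Let $\mathcal G$ be the event that $\tau_{\pi,j}=\infty$ and the output is $\eps$-accurate for $\pi$. Then $\PP_{\pi^{2J}}(\mathcal G)\le\delta$, and Lemma \ref{lem:kl} gives
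\[
\PP_\pi(\mathcal G)\le\frac{\log2+CN(\Lambda^{-2J}+\eps)}{\log(1/\delta)}\le\frac13+o(1)
\]
as $\eps\to0$, uniformly in $\delta\le1/8$. Success on $\pi$ implies $\mathcal G$ or $\mathcal A_{\pi,j}$. Hence $\PP_\pi(\mathcal A_{\pi,j})\ge\frac12$ for small $\eps$.

\emph{Step 3: it is unlikely under $\pi^j$, on average.} For fixed $\pi$, the events $\mathcal A_{\pi^j,j}=\{\tilde\tau_\pi<\tau_{\pi^j}\}$ are disjoint. Indeed, suppose that two of them occur, with indices $i<j$. In round $t=\tilde\tau_\pi$, both $X_t^{\pi^i}$ and $X_t^{\pi^j}$ have norm at most $2r$. Then \eqref{eq:ratio} gives $\|X_t^\pi-X_t^{\pi^j}\|\le C_2r/(\Lambda-1)<r$, which contradicts $\|X^\pi_t\|>3r$.

Each of these events implies failure on $\pi$, so $\sum_{j\le J}\PP_\pi(\mathcal A_{\pi^j,j})\le\delta$. After relabeling, the average of $\PP_{\pi^j}(\mathcal A_{\pi,j})$ over $\pi$ and $j\le J$ is at most $\delta/J$.

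\emph{Step 4: the total information.} We claim that on every run,
\begin{equation}\label{eq:total}
\sum_{j\le J}\ \sum_{t<\tau_{\pi,j}}\|x_t^\pi-x_t^{\pi^j}\|^2\le C(J+N/L).
\end{equation}
By \eqref{eq:untransform}, it suffices to bound the sum for the transformed states. For each $j$, the experiment containing round $\tau_{\pi,j}$ contributes at most $C$, by the geometric decay in \eqref{eq:growth}. These terms total at most $CJ$.

Next, fix an experiment that ends before $\tau_{\pi,j}$ for some $j$, and let $j_0$ be the least such index. By \eqref{eq:ratio}, its final separations are at most $C\Lambda^{j_0-j}$ for $j\ge j_0$. By \eqref{eq:growth}, its contribution over all these $j$ and all its rounds is at most $C$. If its length is less than $L/(4\log\mu_1)$, the second bound in \eqref{eq:growth} improves this to $C\sqrt\eps$. There are at most $CN/L$ longer experiments, and \eqref{eq:total} follows.

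Finally, apply Lemma \ref{lem:kl} to $\pi$, $\pi^j$ and $\mathcal A_{\pi,j}$. Sum over $j$, average over $\pi$, and use Steps 2--4 with Jensen's inequality. This yields
\[
J\Big(\frac12\log\frac J\delta-\log2\Big)\le C\Big(J+\frac NL\Big).
\]
Since $J\asymp L$, the result follows for small $\eps$.
\end{proof}

\subsection{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There is $r_0>0$ such that the following holds for every $r\in(0,r_0]$, every sufficiently small $\eta>0$ (depending on $r$), and every $\sigma>0$. For all sufficiently small $\eps$ and all $\delta\in(0,1/8]$, with $L=\log(1/\eps)$:
\begin{enumerate}
\item[(a)] If $\bar f$ is a stable cascade, then
\[
N^*(\eps,\delta)\asymp\eps^{-4}\log(1/\delta).
\]
\item[(b)] Otherwise $d\le m\le n$, and
\[
cL^2\log(L/\delta)\ \le\ N^*(\eps,\delta)\ \le\ CL^{d+1}\log(L/\delta).
\]
\item[(c)] If $\bar A$ has an unstable eigenvalue, then for almost every value of $D^2\bar f(0)$ we have $d=1$, and hence
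\[
N^*(\eps,\delta)\asymp L^2\log(L/\delta).
\]
\end{enumerate}
The constants depend only on $\bar f,\beta,r,\eta$ and $\sigma$.
\end{theorem}
\begin{proof}
By Taylor's theorem, the estimate \eqref{eq:estimate} has error at most $\eps$ whenever each value $\hat f(\cdot)$ has error at most $q^2$.

For (a), average $C\eps^{-4}\log(1/\delta)$ one-step experiments at each of the $n+p+1$ points. This gives accuracy $q^2$ with probability at least $1-\delta$, and it is safe for small $\eta$ and $\eps$. The lower bound is Lemma \ref{lem:slowlower}.

For (b), Lemma \ref{lem:cascade} gives $1\le d\le m$, and the lower bound is Lemma \ref{lem:fastlower}. For the upper bound, take $\eta\le\eta_0/2$, so that $f(0)$ and $f(qe_l)$ have norm at most $\eta_0$ for small $\eps$. Apply Lemma \ref{lem:locate} with the least $\bar k$ such that $C\nu_d^{-\bar k}\le q^2$. The learner then makes a predetermined number $O(L^d)$ of reads, each of length $O(L)$. By the Gaussian tail bound and a union bound, $M=O(\log(L/\delta))$ repetitions make all averaging errors at most $\eta_0/2$, with probability at least $1-\delta$. On this event the learner succeeds.

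Part (c) follows from (b) and Lemmas \ref{lem:cascade} and \ref{lem:test}.
\end{proof}

The fast rate does not require exact resets or exactly deterministic dynamics.

\begin{theorem}\label{thm:robust}
Suppose that an adversary adds a vector of norm at most $\bar w$ to the state after every reset and every transition.
\begin{enumerate}
\item[(a)] Let $d<\infty$ and $\varrho>2\log\lambda_1/\log\lambda_d$. For sufficiently small $\eta$ and $\eps$, the upper bound in Theorem \ref{thm:main}(b) still holds when $\bar w\le\eps^\varrho$, with constants that also depend on $\varrho$. In particular, every $\varrho>2$ is allowed when $d=1$.
\item[(b)] There is $C$ such that, for small $\eps$ and $\bar w\ge C\eps^2$, no learner can guarantee success with probability above $1/2$, for any $N$, even if $\sigma=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), recall that $d$ does not depend on $\kappa$. Choose $\kappa$ so close to $1$ that $2\log\mu_1/\log\nu_d<\varrho$. Every experiment is an open-loop run of length at most $\bar k+1$. By Lemma \ref{lem:bvp} with $(0,\mu_1)$, the disturbances move its states by at most
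\[
C\mu_1^{\bar k}\bar w\le C\eps^{\varrho-2\log\mu_1/\log\nu_d}\le\tfrac12\min\{\eta_0,r\}
\]
for small $\eps$. On the event used above, all reads are therefore accurate for the undisturbed system, and the disturbed states remain safe.

For (b), use \eqref{eq:bump} with $T$ the identity and any unit vector $e$. The Jacobians of $g$ and $\bar f$ are $3\eps$ apart, and $\|g-\bar f\|\le C\eps^2$ everywhere. The adversary can thus make $g$ behave exactly like $\bar f$.
\end{proof}

The reference point need not be the unstable equilibrium itself.

\begin{corollary}\label{cor:remote}
Let $d<\infty$ and $z^\sharp\in\R^{n+p}$. Suppose that a finite input sequence steers the nominal model from $\bar f(z^\sharp)$ to $0$, with $D_x\bar f$ invertible along the way. Suppose also that \eqref{eq:class} holds, and that experiments are allowed, in a fixed neighborhood of $z^\sharp$ and of this path. Then, for small $\eta$, the matrix $Df(z^\sharp)$ can be learned safely to accuracy $\eps$, with probability at least $1-\delta$, in $O(L^{d+1}\log(L/\delta))$ rounds.
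\end{corollary}
\begin{proof}
Let $\Gamma(x)$ be the state that $f$ reaches from $x$ under the given inputs, and let $x^\sharp=\bar f(z^\sharp)$. For small $\eta$, the maps $(D\Gamma)^{-1}$ and $D^2\Gamma$ are uniformly bounded near $x^\sharp$, and $\|\Gamma(x)\|\le\eta_0$ for $\|x-x^\sharp\|\le6\eta$.

Let $x^*=f(z)$ with $\|z-z^\sharp\|\le q$, so that $\|x^*-x^\sharp\|\le2\eta$ for small $\eps$. Both $\Gamma(x^*)$ and $\Gamma(x)$, for a chosen $x$, are reproducible. For $\|x-x^*\|\le2\Delta\le4\eta$, Lemma \ref{lem:locate} with horizon $O(\log(1/\Delta))$ estimates their difference as
\[
D\Gamma(x^*)(x-x^*)+O(\Delta^2).
\]
Start from $x^\sharp$ and $\Delta=2\eta$. The interpolation in Step 4 of that lemma improves an estimate of $x^*$ from accuracy $\Delta$ to $C\Delta^2\le\Delta^{3/2}$. Accuracy $q^2$ is reached after $O(L^d)$ reads of length $O(L)$. Conclude as in Theorem \ref{thm:main}(b), with the finite differences centered at $z^\sharp$.
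\end{proof}

\begin{remark}\textbf{Interpretation of Theorem \ref{thm:main}.}

\textbf{Length of the experiments:} For the pair of systems in Theorem \ref{thm:robust}(b), the means of one-step experiments differ by $O(\eps^2)$. By Lemma \ref{lem:kl}, a learner restricted to such experiments needs order $\eps^{-4}$ rounds for every $\bar f$. The one-step design of \cite{xin} therefore has the optimal exponent for stable cascades, and in particular at all stable equilibria. In every other case covered by the theorem, longer experiments reduce a polynomial cost to a polylogarithmic one.

\textbf{Role of nonlinearity:} In \cite{xin}, nonlinearity enters only as a source of bias. Here it also carries information from the stable modes to the unstable ones, where it is amplified. A linear plant cannot do this. Changing its stable block by $O(\eps)$ moves every safe trajectory by $O(\eps)$, so Lemma \ref{lem:kl} forces order $\eps^{-2}$ rounds even if the plant is known to be linear.

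\textbf{Source of the noise:} The sensor noise may be much larger than the safety radius, since it only affects the number $M$ of repetitions. The upper bounds hold equally for independent sub-Gaussian sensor noise. Process disturbances, in contrast, must be small, as quantified by Theorem \ref{thm:robust}. We make no claim of a speedup under process noise of fixed size.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples are worked out analytically, with $\delta$ fixed.

\subsection{A saddle with a weak nonlinearity}
Consider
\[
x_{1,k+1}=2x_{1,k}+u_k+a\,x_{2,k}^2,\qquad x_{2,k+1}=\tfrac12x_{2,k}+u_k.
\]
For $a=0$ this is a stable cascade, and $N^*\asymp\eps^{-4}$. For $a\ne0$, apply Lemma \ref{lem:test} with $\ell=e_1'$, $\lambda=2$, $v=e_2$ and $\omega=1/2$. The first equation in \eqref{eq:test} is solved by $u=1$ and $x=(1/2,2/7)$, and the second expression equals $4a/7$. Hence $N^*\asymp L^2\log L$ for every $a\neq0$, with constants and a class radius $\eta$ that depend on $a$.

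\subsection{The pendulum}
Consider
\[
x_{1,k+1}=x_{1,k}+0.05x_{2,k},\qquad x_{2,k+1}=-0.49\sin x_{1,k}+a\,x_{2,k}+0.05u_k.
\]
The case $a=1$ is the first example of \cite{xin}. Its eigenvalues at the origin are $1\pm i\sqrt{0.0245}$, which have the same modulus, greater than one. Thus $E_{>1}=\{0\}$ and $d=1$. With the noise on the sensor, the sample complexity has order $L^2\log L$.

Now add damping by taking $a=0.9$. The origin becomes stable, so experiments confined to its vicinity need order $\eps^{-4}$ rounds. The upright equilibrium $(\pi,0)$ is a saddle, with eigenvalues $\lambda\approx1.11$ and $\omega\approx0.79$. The Hessian vanishes there, so Lemma \ref{lem:test} does not apply. However, in coordinates centered at the saddle, the left side of \eqref{eq:product} equals
\[
-0.245\,h^2\,\ell_2v_1\sum_{t=0}^{4}\lambda^{4-t}\omega^tx_{1,t}^2+o(h^2).
\]
This is nonzero for $u_*\neq0$ and small $h\ne0$, because $\ell_2v_1\ne0$ and $x_{1,2}=0.0025u_*$. So the saddle has depth one. It can be reached from the origin in two steps, and $\det D_x\bar f=0.9+0.0245\cos x_1>0$ everywhere. By Corollary \ref{cor:remote}, the linearization at the \emph{stable} equilibrium can be learned in $O(L^2\log L)$ rounds if the learner is allowed to swing the pendulum up.

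\section{Conclusion and future work}\label{sec:conclusion}
Under sensor noise, the cost of learning a linearized model at a hyperbolic, invertible and controllable equilibrium is either of order $\eps^{-4}$ or polylogarithmic in $1/\eps$. The first case occurs exactly for stable cascades. For almost every system with an unstable mode, we determined the exact order, and showed that it survives process disturbances nearly as large as the problem permits.

Three questions remain open. For the nongeneric systems with $1<d<\infty$, our upper and lower bounds have different powers of $\log(1/\eps)$. Equilibria with eigenvalues on the unit circle are not classified. Finally, our constants are not optimized, and they grow as the instability or the nonlinear coupling becomes weak, so the sample sizes at which the method overtakes one-step experiments still have to be quantified.

\end{document}
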